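# The minimax risk of return-level estimation under a high fixed stopping threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value analyses are often commissioned because a large event has just occurred. Barlow, Sherlock and Tawn modelled this by ending the sample at the first exceedance of a threshold, and proposed two conditional likelihoods. We determine how far their estimators can be improved as the return period $k$ of the threshold grows. The data are independent generalised extreme value variables with shape $\xi>-1/2$, whose parameter is interior to a known compact set. The local minimax mean squared error for a fixed return level is asymptotic to $V^*(\log k)/k$. For $\xi\ge0$, $V^*$ is the usual information bound $V$. For $\xi<0$ it is $V(1+2\xi\rho^2)$, where $\rho$ is the asymptotic correlation between the fitted return level and the fitted upper end point. Both conditional estimators attain the bound if the threshold is known. For $\xi<0$, omitting the final observation gives the constant $V$, and ignoring the stopping rule gives $V\{1+(2+3\xi)\rho^2\}$. Conditioning on the mid-point of the two largest monitored observations also gives this last constant. We construct an estimator that attains the bound without knowing the threshold.

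Keywords: Conditional likelihood, extreme value theory, minimax risk, stopping rules

## 1 Introduction

Flood defences are reviewed after floods, and heatwave risks are reassessed after heatwaves. The record passed to the statistician therefore tends to end with an exceptional value. This value may be included, left out or conditioned upon, and the three choices can lead to very different designs. Our aim is to find the smallest error that any method can achieve in this situation, and the methods that achieve it.

We model annual maxima as independent and identically distributed (iid) with the generalised extreme value (GEV) distribution function
$$G_\theta(x)=\exp\{-\Lambda_\theta(x)\},\qquad \Lambda_\theta(x)=\left[1+\xi\,\frac{x-\mu}{\sigma}\right]_+^{-1/\xi},$$
where $\theta=(\mu,\sigma,\xi)$ is unknown and the case $\xi=0$ is defined by continuity. Write $\bar G_\theta=1-G_\theta$, and $g_\theta=\sigma^{-1}\Lambda_\theta^{1+\xi}e^{-\Lambda_\theta}$ for the density. The target is the $y$-year return level $x_y(\theta)=G_\theta^{-1}(1-1/y)$, for a fixed $y>1$. When $\xi<0$ there is a finite upper end point $\eta$, and
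$$\Lambda_\theta(x)=\{(\eta-x)_+/\tau\}^{\alpha},\qquad \eta=\mu-\sigma/\xi,\quad \alpha=-1/\xi,\quad \tau=\alpha\sigma. \tag{1.1}$$

Under the fixed-threshold rule of Barlow et al. (2020), the analysis takes place at time
$$N=\inf\{n\ge1:X_n>c\}. \tag{1.2}$$
This time is geometric with mean $k=k(\theta,c)=1/\bar G_\theta(c)$, the return period of $c$.

Barlow et al. introduced partial and full conditional likelihoods for such data, and compared them by simulation with fits that include or omit $X_N$. Two of their findings prompted this work. Omission performed much like partial conditioning when $\xi=0.2$, but worse when $\xi=-0.2$. Also, in their analysis of the river Lune, they noticed that a small overshoot $X_N-c$ is evidence of a short tail. The threshold was unknown there, and their main illustration placed it midway between the two largest observations.

Belzile and Davison (2022) combined the full conditional likelihood with higher-order approximations, and Miralles and Davison (2023) showed by simulation the value of allowing for stopping in climate event attribution. In sequential analysis more widely, Molenberghs et al. (2014) found that conditioning can remove bias while increasing the mean squared error (MSE). Minimax results are available for inverse binomial sampling (Mendo, 2010) and for adversarial stopping times (Kirichenko and Grünwald, 2020). GEV likelihood theory for a fixed sample size was developed by Smith (1985) and Bücher and Segers (2017). We know of no earlier lower bound or optimality result for GEV return levels under (1.2).

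In §2 we set out the model and give the lower bound, which for a bounded tail can fall below the value that Fisher information suggests. In §3 we introduce an estimator that does not use $c$, and obtain limit laws and exact first-order risks. The constants are evaluated in §4, and their scope is discussed in §5. Proofs are in the Appendix.

## 2 Limits to inference under the stopping rule

### 2.1 Setting

Let $\Theta$ be any compact subset of $\mathbb R\times(0,\infty)\times(-1/2,\infty)$. We observe $X_1,\dots,X_N$, together with a fixed number $n_0\ge1$ of historical values $X_{1-n_0},\dots,X_0$ from the same iid sequence. The rule does not apply to the historical values. Thus $m=n_0+N-1$ observations precede the final one. The exclusion, standard, partial conditional and full conditional log likelihoods of Barlow et al. are
$$\begin{aligned}
\ell_{ex}(\theta)&=\sum_{i<N}\log g_\theta(X_i), & \ell_{std}(\theta)&=\ell_{ex}(\theta)+\log g_\theta(X_N),\\
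\ell_{pc}(\theta)&=\ell_{std}(\theta)-\log\bar G_\theta(c), & \ell_{fc}(\theta)&=\ell_{pc}(\theta)+(N-1)\Lambda_\theta(c).
\end{aligned}$$
Each is set to $-\infty$ where one of its density factors vanishes. For each method, $\hat\theta$ is any measurable maximiser over $\Theta$, and $\hat x_y=x_y(\hat\theta)$.

Since $E(1/m)\sim(\log k)/k$, we assess an estimator $T$ by
$$\mathcal R(T;\theta,c)=\frac{k}{\log k}\,E_{\theta,c}\{T-x_y(\theta)\}^2 .$$
Limits are taken along arbitrary sequences of pairs $(\theta,c)$, each with finite $k$, such that
$$\theta\to\theta_0=(\mu_0,\sigma_0,\xi_0)\in\operatorname{int}\Theta,\qquad k\to\infty. \tag{2.1}$$
They are therefore locally uniform in the parameter.

Let $I=I(\theta)$ be the Fisher information in one GEV observation. Define
$$V=\nabla x_y^{\top}I^{-1}\nabla x_y\qquad\text{and, for }\xi<0,\qquad s_\eta^2=\nabla\eta^{\top}I^{-1}\nabla\eta,\quad \rho=\frac{\nabla x_y^{\top}I^{-1}\nabla\eta}{s_\eta\sqrt V}.$$
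With a fixed sample size, $V$ is the efficient asymptotic variance for $x_y$. It would fall to $V(1-\rho^2)$ if the end point were known.

### 2.2 The lower bound

Put
$$V^*(\theta)=\begin{cases}V,&\xi\ge0,\\ V(1+2\xi\rho^2),&-1/2<\xi<0.\end{cases}$$

**Theorem 1.** *Let $\theta_0\in\operatorname{int}\Theta$ and $c_K=x_K(\theta_0)$. There are sets $\Theta_K$ shrinking to $\theta_0$, on which $k(\theta,c_K)/K\to1$ uniformly, such that*
$$\liminf_{K\to\infty}\ \inf_T\ \sup_{\theta\in\Theta_K}\mathcal R(T;\theta,c_K)\ \ge\ V^*(\theta_0).$$
*The infimum is over all estimators, including those that use $c_K$, $K$ and $\theta_0$.*

The form of $V^*$ has a simple informal explanation. The MSE is roughly $k^{-1}$ times a harmonic sum over sample sizes $n\le k$. If we write $n=k^u$, all values of $u\in(0,1)$ receive equal weight. For $\xi<0$ the final observation lies within $O(k^{\xi})$ of $\eta$, whereas the other data locate $\eta$ only to within $n^{-1/2}$. The final observation thus reveals the end point when $u<-2\xi$. Giving weight $-2\xi$ to $V(1-\rho^2)$ and weight $1+2\xi$ to $V$ produces $V^*$.

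## 3 Methods that attain the bound

### 3.1 Estimators for an unknown threshold

The data show that $c$ lies between $M=\max(X_1,\dots,X_{N-1})$ and $X_N$. A natural course is to fix $\omega\in(0,1)$ and to replace $c$ in $\ell_{pc}$ or $\ell_{fc}$ by
$$\tilde c=X_N-\omega(X_N-M).$$
We call the resulting estimators the *plug-in* estimators. For $N=1$ we give them an arbitrary parameter value in $\Theta$. The mid-point corresponds to $\omega=1/2$.

We propose a different approach. Let $\phi(\theta)=\sigma+\xi(X_N-\mu)$, which vanishes when $X_N$ is an end point of $G_\theta$. Take a positive increasing sequence $\lambda_m\to\infty$ with $\lambda_m^2=o(\log m)$, for example $\lambda_m^2=\log\log(m+2)$. Define the *end point corrected* estimator
$$\hat x_y^{ep}=\hat x_y^{ex}-\Gamma,\qquad \Gamma=\frac{\nabla x_y^{\top}I^{-1}\nabla\phi}{\hat s^2}\;\phi\;\mathbf 1\{\sqrt m\,\phi\le\lambda_m\hat s\},\qquad \hat s^2=\nabla\phi^{\top}I^{-1}\nabla\phi, \tag{3.1}$$
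with all functions evaluated at $\hat\theta_{ex}$. Unless $X_N$ is significantly inside the fitted support, the correction takes one linear step towards the fit whose end point is $X_N$.

This is a preliminary-test estimator in the tradition of Bancroft (1944) and of Hodges' example (Le Cam, 1953). Such estimators normally have poor worst-case risk, because they behave badly near the boundary of the test. Here the sample sizes at which that happens carry a vanishing share of the risk.

### 3.2 Behaviour given the sample size

In the next two theorems $V$, $V^*$ and $\rho$ are evaluated at $\theta_0$, and $\alpha_0=-1/\xi_0$.

**Theorem 2.** *Assume (2.1), let $n\to\infty$, and let $Z,Z'$ be independent standard normal variables. Conditionally on $N=n$, the error $\sqrt{m/V}\,\{\hat x_y-x_y(\theta)\}$ has the following limits in distribution.*

*(a) Late stopping. Suppose that $k^u\le n=o(k)$ for a fixed $u>\max(0,-2\xi_0)$. The limit is $Z$ for ex, pc, fc and ep. If $\xi_0<0$, it is also $Z$ for std and the plug-in estimators.*

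*(b) Early stopping. Suppose that $\xi_0<0$ and $nk^{2\xi}\to0$. The limit is $\sqrt{1-\rho^2}\,Z'+\rho H$, where*
$$H=\begin{cases}0&\text{for pc, fc and ep},\\ Z&\text{for ex},\\ \tfrac12\big\{Z+\sqrt{Z^2+4(\alpha_0-1)}\big\}&\text{for std and the plug-in estimators.}\end{cases}$$

After an early stop, the conditional likelihoods have a narrow peak that fixes the fitted end point just above $X_N$. The standard likelihood instead pushes the end point away from $X_N$ by an amount of order $m^{-1/2}$. The plug-in threshold is at a distance of order $m^{\xi}$ from $\eta$. This is much larger than $m^{-1/2}$, so conditioning on it has no first-order effect.

### 3.3 Mean squared error

**Theorem 3.** *Under (2.1),*
$$\mathcal R(\hat x_y;\theta,c)\to\begin{cases}V^*&\text{for pc, fc and ep},\\ V&\text{for ex},\\ V\{1+(2+3\xi_0)\rho^2\}&\text{for std and the plug-in estimators, if }\xi_0<0.\end{cases}$$

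The function $V^*$ is positive and continuous, so Theorems 1 and 3 and compactness give the minimax risk.

**Corollary 1.** *For any closed ball $\Theta_0\subset\operatorname{int}\Theta$ of positive radius,*
$$\lim_{K\to\infty}\ \inf_T\ \sup\left\{\frac{\mathcal R(T;\theta,c)}{V^*(\theta)}:\ \theta\in\Theta_0,\ K\le k(\theta,c)<\infty\right\}=1,$$
*whether or not $T$ may depend on $c$. The limit is attained by $\hat x_y^{pc}$ and $\hat x_y^{fc}$, which use $c$, and by $\hat x_y^{ep}$, which does not.*

## 4 Numerical illustration

Table 1 evaluates the limits at $\xi=-0.2$, the negative shape used by Barlow et al. The entries come from the closed form of the GEV information matrix (Prescott and Walden, 1980), and do not depend on $\mu$ or $\sigma$.

| $y$ | $\rho^2$ | pc, fc, ep and lower bound | ex | std and plug-in |
|---|---|---|---|---|
| 50 | 0.54 | 0.78 | 1 | 1.75 |
| 200 | 0.79 | 0.69 | 1 | 2.10 |
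| 1000 | 0.91 | 0.64 | 1 | 2.27 |
| $\to\infty$ | 1 | 0.60 | 1 | 2.40 |

*Table 1: Limits of $\mathcal R/V$ for $\xi=-0.2$.*

For the 200-year level, the plug-in estimators have about three times the limiting risk of (3.1). For any $\xi<0$ we have $\nabla x_y\to\nabla\eta$, and hence $\rho\to1$, as $y\to\infty$. The ratio of limiting risks then tends to $3(1+\xi)/(1+2\xi)$. This always exceeds 3, and is unbounded as $\xi\downarrow-1/2$.

Theorem 3 also agrees with the simulation finding described in §1. Exclusion matches conditioning to first order for $\xi\ge0$, and is strictly worse for $\xi<0$ unless $\rho=0$.

## 5 Discussion

When the threshold is known, no estimator improves on the conditional estimators of Barlow et al. in first-order minimax MSE. When it is unknown and the tail is bounded, the mid-point threshold loses the whole first-order benefit of conditioning. The estimator (3.1) recovers all of it.

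These conclusions have limits. The leading term of the MSE comes from records that are short relative to $k$, and convergence should be expected to be only logarithmic. The gain for $\xi<0$ relies on the GEV model holding up to the end point. We have not studied the finite-sample performance of (3.1) or the coverage of intervals. Nor have we evaluated the risks of the standard and plug-in estimators for $\xi\ge0$.

Barlow et al. also considered stopping when an observation exceeds the current estimate of $x_k$. That rule behaves differently when $n_0$ is fixed. Let $\mathcal A$ be the event that $X_1$ exceeds the upper end point fitted to the historical data. On $\mathcal A$ the rule stops at once, for every $k$. If $P_\theta(\mathcal A)>0$, take a location shift $\theta'$ of $\theta$ so small that the joint densities $f,f'$ of $X_{1-n_0},\dots,X_1$ satisfy $\int_{\mathcal A}\min(f,f')>0$. The two MSEs of any estimator then sum to at least $\frac12(\mu-\mu')^2\int_{\mathcal A}\min(f,f')$, however large $k$ is.

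# Appendix

## A Properties of the GEV likelihood

Fix $\theta_0\in\operatorname{int}\Theta$ and any numbers satisfying
$$\max(0,-\xi_0)<b<1/2,\qquad 2<q<p<\min(4,1/b).$$
Let $U\subset\Theta$ be a sufficiently small closed ball centred at $\theta_0$. Constants $C$ may change between lines but do not depend on $\theta$, $\theta'$, $c$ or $n$. Primed parameters belong to $\theta'$. We use three published results.

**(F1)** For $\xi>-1/2$ the GEV family is differentiable in quadratic mean (DQM), with score $\nabla\log g_\theta$ (Bücher and Segers, 2017, Proposition 3.2). Hence the score has mean zero, and the model is locally asymptotically normal with information $I$ (van der Vaart, 1998, Theorem 7.2).

**(F2)** Consider a DQM model on an open box, with bounded information $J(\theta)$. Let the prior $\Pi$ have a smooth density that vanishes on the boundary, and finite information $I_\Pi$. For every estimator $T$ and vector $v\neq0$, the van Trees inequality (Gassiat and Stoltz, 2024, Theorem 12) gives
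$$\int E_\theta(T-x_y)^2\,d\Pi\ \ge\ \frac{(\int v^{\top}\nabla x_y\,d\Pi)^2}{v^{\top}(I_\Pi+\int J\,d\Pi)\,v}.$$

**(F3)** Let functions $f_t$ be indexed by a subset of $\{t\in\mathbb R^3:|t|\le\delta\}$ containing $0$, with $f_0=0$ and $|f_s-f_t|\le B|s-t|$. For iid data,
$$\Big\|\sup_t\Big|\sum_{i=1}^m\{f_t(X_i)-Ef_t(X_i)\}\Big|\Big\|_p\le C\sqrt m\,\delta\,\|B(X_1)\|_p$$
(van der Vaart and Wellner, 1996, Theorems 2.7.11, 2.14.2 and 2.14.5).

The next three lemmas supply moment bounds and uniformity in $\theta$. The use of $\log(g_{\theta'}+g_\theta)$ to handle the moving support follows Bücher and Segers.

**Lemma 1.** *There is a two-valued function $a:\mathbb R\to(0,1)$ such that, with $B_\theta(x)=g_\theta(x)^{-a(x)}$, the following hold for $\theta,\theta'\in U$.*

*(a) On the support of $G_\theta$ we have $|\nabla\log g_\theta|\le CB_\theta$ and $|\nabla^2\log g_\theta|\le CB_\theta^2$, and $E_\theta B_\theta^p\le C$. At points $x\ge\mu_0$ of the support, $|\nabla\log g_\theta|+|\nabla\log\Lambda_\theta|\le C\Lambda_\theta^{-b}$.*

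*(b) The maps $\theta\mapsto g_\theta(x)^{a(x)}$ and, for $x\ge\mu_0$, $\theta\mapsto\Lambda_\theta(x)^b$ are $C$-Lipschitz on $U$. The map $\theta'\mapsto\log\{g_{\theta'}(x)+g_\theta(x)\}$ is $CB_\theta(x)$-Lipschitz on $U$.*

*(c) We have $\|g_{\theta'}-g_\theta\|_1\ge|\theta'-\theta|/C$, and $I(\theta_0)$ is nonsingular.*

*Proof.* (a) Put $w=-\log\Lambda_\theta(x)$, so that $x=\mu+\sigma\int_0^we^{\xi z}dz$. Implicit differentiation gives
$$\nabla w=-\sigma^{-1}e^{-\xi w}\Big(1,\ \int_0^we^{\xi z}dz,\ \sigma\int_0^wze^{\xi z}dz\Big). \tag{A.1}$$
The right side and its first partial derivatives in $(\theta,w)$ are bounded by $C(1+|w|^3)(1+\Lambda^\xi)$. Since $\log g=-\log\sigma-(1+\xi)w-e^{-w}$, it follows that
$$|\nabla w|+|\nabla\log g|\le CA,\qquad|\nabla^2\log g|\le CA^2,\qquad A=(1+|w|^3)(1+\Lambda^\xi)(1+\Lambda).$$
Take $U$ so small that $1/2\le\Lambda_\theta(\mu_0)\le2$ on $U$.

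For $x\ge\mu_0$ set $a=b/(1+\xi_0)<1$. Choose $\max(0,-\xi_0)<b_1<b<b_2<1/p$. Here $g\asymp\Lambda^{1+\xi}$, so for small $U$ we have $A\le C\Lambda^{-b_1}$, $\Lambda^{-b_1}\le CB_\theta$ and $B_\theta\le C\Lambda^{-b_2}$.

For $x<\mu_0$ set $a=1/(2p)$. Here $A$ grows polynomially in $\Lambda$, so $A\le CB_\theta$. Also $B_\theta^p\le Ce^{\Lambda/2}$. Part (a) follows because $\Lambda_\theta(X)$ is unit exponential.

(b) Each map is continuous on the convex set $U$. It is smooth where $x$ is inside the support, and equals its minimum value elsewhere. It therefore suffices to bound its gradient where it is smooth. Part (a) does this, together with $g_{\theta'}^{1-a}g_\theta^{a}\le g_{\theta'}+g_\theta$ for the third map.

(c) The components of (A.1) are linearly independent functions of $x$, and hence so are those of $\nabla G_{\theta_0}=G_{\theta_0}\Lambda_{\theta_0}\nabla w$. There are thus three points $z_i$ for which $\theta\mapsto(G_\theta(z_i))_{i\le3}$ is a diffeomorphism near $\theta_0$. This gives the inequality. By DQM, $\nabla G_{\theta_0}(x)=E[\nabla\log g_{\theta_0}(X);X\le x]$, so the components of the score are also linearly independent. ∎

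Part (b) implies that, for $\theta,\theta'\in U$ and $s\ge\mu_0$,
$$\Lambda_{\theta'}(s)\le C\Lambda_\theta(s)+C|\theta'-\theta|^{1/b}. \tag{A.2}$$
We also need, for some $\epsilon>0$, the envelope
$$\sup_{\theta'\in\Theta}g_{\theta'}(x)\le C(1+|x|)^{-1-\epsilon}. \tag{A.3}$$
To see this, put $z=(x-\mu)/\sigma$ and recall that $\Lambda$ increases with $\xi$. For $z<0$ we have $g\le C/\Lambda\le C(1+|z|/2)^{-2}$. For $z\ge0$, the factor $\Lambda^{1+\xi}$ is at most $(1+z/4)^{-2}$ if $\xi\le1/4$, and at most $(1+z/4)^{-1-1/\xi}$ otherwise.

In the next two lemmas, $\ell$ is the log likelihood of $m$ iid observations from $G_\theta$, and $\Delta=m^{-1/2}\nabla\ell(\theta)$.

**Lemma 2.** *The matrix $I$ is continuous. If $\theta\to\theta_0$ and $m\to\infty$, then $\Delta$ converges in law to $N(0,I(\theta_0))$ and, uniformly for bounded $h$,*
$$\ell(\theta+h/\sqrt m)-\ell(\theta)=Q(h)+o_P(1),\qquad Q(h)=h^{\top}\Delta-\tfrac12h^{\top}I(\theta_0)h.$$

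*Proof.* Couple $X_i\sim G_\theta$ with $X_i^0\sim G_{\theta_0}$ by the quantile transform. The scores converge pointwise and are bounded in $L^p$. This gives the continuity of $I$ and, by Lyapunov's theorem, the limit of $\Delta$.

Fix $r$. By Lemma 1(b) there is an $\epsilon>0$ such that $B_\theta(x)\le\epsilon\sqrt m$ implies $B_{\theta'}(x)\le2B_\theta(x)$ whenever $|\theta'-\theta|\le r/\sqrt m$. All observations satisfy $B_\theta(X_i)\le\epsilon\sqrt m$ with probability $1-O(m^{1-p/2})$. The variable
$$\sup_{|\theta'-\theta|\le r/\sqrt m}\big|\nabla^2\log g_{\theta'}(X_i)-\nabla^2\log g_{\theta_0}(X_i^0)\big|\ \mathbf 1\{B_\theta(X_i)\le\epsilon\sqrt m\}$$
tends to zero pointwise and is bounded in $L^{p/2}$, so its mean tends to zero. Thus $m^{-1}\nabla^2\ell(\theta')\to E\nabla^2\log g_{\theta_0}(X_1^0)$ in probability, uniformly over these $\theta'$. Taylor's theorem gives a quadratic expansion. Comparison with (F1) when $\theta\equiv\theta_0$ identifies its matrix as $I(\theta_0)$. ∎

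From now on write $t'=\sqrt m\,|\theta'-\theta|$.

**Lemma 3.** *There are $\kappa>0$ and $s_0\ge\mu_0$, with $G_{\theta_0}(s_0)<1$, for which the following holds. For all $\theta$ near $\theta_0$ and all $m\ge1$ there is a random variable $S\geq0$, with $P(S>r)\le Cr^{-p}$ for all $r>0$, such that*
$$\ell(\theta')-\ell(\theta)+m\Lambda_{\theta'}(s)\le-\kappa t'^2+Cm\Lambda_\theta(s) \tag{A.4}$$
*whenever $\theta'\in\Theta$, $t'>S$, $\ell(\theta')>-\infty$ and $s_0\le s\le\infty$.*

*Proof.* First take $\theta'\in U$, and let $f_{\theta'}=\log\{(g_{\theta'}+g_\theta)/(2g_\theta)\}$. Concavity gives $\ell(\theta')-\ell(\theta)\le2\sum f_{\theta'}(X_i)$. Pinsker's inequality and Lemma 1(c) give $mEf_{\theta'}\le-2\kappa_1t'^2$ for some $\kappa_1>0$.

For $j\ge0$, call the shell $2^j<t'\le2^{j+1}$ *bad* if the centred sum of the $f_{\theta'}(X_i)$ exceeds $\kappa_14^j$ somewhere on it. By (F3) and Lemma 1, this has probability at most $C2^{-jp}$. On all other shells $\ell(\theta')-\ell(\theta)\le-2\kappa_1t'^2$. Since $1/b>2$, we may shrink $U$ so that (A.2) yields $m\Lambda_{\theta'}(s)\le Cm\Lambda_\theta(s)+\kappa_1t'^2$. This proves (A.4) on those shells.

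Next take $\theta_1\in\Theta\setminus\operatorname{int}U$, and let $\eta_0\le\infty$ be the upper end point of $G_{\theta_0}$. If $G_{\theta_1}(\eta_0)>0$, the Cauchy–Schwarz inequality gives
$$\int\{g_{\theta_0}g_{\theta_1}/G_{\theta_1}(\eta_0)\}^{1/2}<1.$$
Indeed, equality would require $g_{\theta_0}=g_{\theta_1}/G_{\theta_1}(\eta_0)$ below $\eta_0$. For finite $\eta_0$ this gives $g_{\theta_1}(\eta_0)=0$. So $G_{\theta_1}(\eta_0)=1$ in every case, and then $\theta_1=\theta_0$.

Let $\bar g=\sup g_{\theta'}$ and $\gamma=\inf G_{\theta'}(s_0)$, both over a small neighbourhood of $\theta_1$ in $\Theta$. By (A.3) and dominated convergence, $\int(\bar gg_\theta/\gamma)^{1/2}\le\beta<1$ once the neighbourhood is small, $s_0$ is close to $\eta_0$ and $\theta$ is close to $\theta_0$. Apply Markov's inequality to $\prod\{\bar g(X_i)/(\gamma g_\theta(X_i))\}^{1/2}$. Except with probability $\beta^{m/2}$, the left side of (A.4) is at most $m\log\beta$ throughout the neighbourhood, for all $s\ge s_0$.

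If instead $G_{\theta_1}(\eta_0)=0$, then $g_{\theta'}$ vanishes on $(-\infty,\mu_0]$ for $\theta'$ near $\theta_1$. Hence $\ell=-\infty$ there, except with probability $\bar G_\theta(\mu_0)^m$.

By compactness and $t'^2\le Cm$, (A.4) holds on $\Theta\setminus U$ for some $\kappa\in(0,\kappa_1]$, outside an event of probability at most $Ce^{-m/C}$. On that event let $S=\sqrt m\operatorname{diam}\Theta$. Otherwise let $S$ be the outer radius of the last bad shell, or 1 if there is none. Summing the probabilities gives the tail bound. ∎

## B Proof of the result from §2

### B.1 Proof of Theorem 1

Write $c=c_K$ and $L=\log K$.

If $\xi_0\ge0$, let $\Theta_K$ be the cube about $\theta_0$ with half-width $L^{-4}$. At $\theta_0$ we have $w=-\log\Lambda(c)=L+o(1)$. By (A.1), $|\nabla w|\le CL^3$ on the cube for as long as $|w-L|\le1$. So $w$ changes by $O(1/L)$ along every segment from $\theta_0$.

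If $\xi_0<0$, work in the coordinates $(\eta,\tau,\alpha)$. Let $\Theta_K$ be the box about $\theta_0$ with half-widths $(K^{\xi_0}L^{-4},L^{-4},L^{-4})$. Since $\eta_0-c\sim\tau_0K^{\xi_0}$, (1.1) shows that $w$ varies by $O(L^{-3})$. In both cases $k/K\to1$ uniformly on $\Theta_K$.

Let $\Pi$ be the product of squared-cosine densities on the sides of $\Theta_K$. Then $I_\Pi$ is diagonal, with entry $\pi^2/\delta^2$ for a side of half-width $\delta$.

Given $N=n$, the observations are independent. There are $n_0$ from $G_\theta$, $n-1$ from $G_\theta$ conditioned on $X\le c$, and one from $G_\theta$ conditioned on $X>c$. Conditioning on a fixed event of positive probability preserves DQM and centres the score. The information $J_n$ in this conditional model therefore satisfies
$$v^{\top}J_nv\le\frac{m}{1-1/k}\,v^{\top}Iv+E\big[(v^{\top}\nabla\log g_\theta)^2\mid X>c\big]. \tag{B.1}$$
For fixed $v$, Lemma 1(a) shows that the last term is $O(K^{2b})$. Also $v^{\top}I_\Pi v=O(K^{2b})$.

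Put $u_0=\max(0,-2\xi_0)$, fix a small $\epsilon>0$, and choose $b$ with $2b<u_0+\epsilon$. Apply (F2) to the conditional model, with $v=I^{-1}\nabla x_y$ evaluated at $\theta_0$. Uniformly in $T$ and in $n\ge K^{u_0+\epsilon}$,
$$\int E_\theta\big[(T-x_y)^2\mid N=n\big]\,d\Pi\ge\{1-o(1)\}\,V/n. \tag{B.2}$$

If $\xi_0<0$, consider also $v=I^{-1}\{\nabla x_y-(\rho\sqrt V/s_\eta)\nabla\eta\}$, evaluated at $\theta_0$. Its $\eta$-component is zero, and $v^{\top}\nabla x_y=v^{\top}Iv=V(1-\rho^2)$. The scores for $\tau$ and $\alpha$ are $\alpha(\Lambda-1)/\tau$ and $\{1+(1-\Lambda)\log\Lambda\}/\alpha$. So the last term of (B.1) is now $O(L^2)$, and $v^{\top}I_\Pi v=O(L^8)$. Hence (B.2) holds with $V(1-\rho^2)$ in place of $V$, uniformly in $n\ge K^\epsilon$.

Finally, $P_\theta(N=n)\sim1/K$ uniformly for $\theta\in\Theta_K$ and $n\le K^{1-\epsilon}$. Sum (B.2) over $K^{u_0+\epsilon}\le n\le K^{1-\epsilon}$ and, if $\xi_0<0$, sum the second bound over $K^\epsilon\le n\le K^{u_0}$. Multiplying by $K/L$ and letting $K\to\infty$ and then $\epsilon\downarrow0$ gives the lower bound $V^*$ for the Bayes risk, and hence for the maximum risk. ∎

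## C Proofs of results from §3

Let $P_n$ be the law under which $X_{1-n_0},\dots,X_{n-1}$ are iid from $G_\theta$, and $Y=X_n$ is drawn independently from $G_\theta$ conditioned to exceed $c$. Let $\mathcal A_n=\{X_1,\dots,X_{n-1}\le c\}$, so that $P_n(\mathcal A_n)=(1-1/k)^{n-1}$. For any function $f\ge0$ of the data,
$$E_{\theta,c}[f;N=n]=k^{-1}E_n[f;\mathcal A_n]. \tag{C.1}$$
Lemmas 2 and 3 apply to $\ell=\ell_{ex}$ under $P_n$. The variable $W=k\bar G_\theta(Y)$ is uniform on $(0,1)$. We go far enough along (2.1) that $c\ge s_0$ and $\Lambda_\theta(c)\le1/2$. Then
$$W/2\le\Lambda_\theta(Y)/\Lambda_\theta(c)\le W. \tag{C.2}$$

### C.1 A moment bound

**Lemma 4.** *Put $\hat t=\sqrt m\,|\hat\theta-\theta|$. Eventually along (2.1), and for all $n$,*
$$E_n[\hat t^{\,q};\mathcal A_n]\le C(1+m/k)^{q/2}.$$
*This holds for ex, pc and fc. If $\xi_0<0$, it also holds for std and the plug-in estimators.*

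*Proof.* For ex, (A.4) with $s=\infty$ gives $\hat t\le S$.

*Conditional estimators.* For $\mu_0\le s<Y$ and $g_{\theta'}(Y)>0$, define
$$\psi_{\theta'}(s)=\log\{(Y-s)g_{\theta'}(Y)/\bar G_{\theta'}(s)\}.$$
We claim that
$$\psi_{\theta'}(s)\le C\quad\text{for all }\theta'\in\Theta,\qquad\psi_\theta(c)\ge\log\{(1-W)(W/2)^{1+\xi}\}. \tag{C.3}$$
If $\Lambda_{\theta'}(s)\le1/2$, then $g_{\theta'}$ is nonincreasing beyond $s$, so $\psi_{\theta'}(s)\le0$. Otherwise $\bar G_{\theta'}(s)\ge1-e^{-1/2}$, and (A.3) bounds the numerator. For the second inequality, monotonicity gives $(Y-c)g_\theta(c)\ge(1-W)/k$, while (C.2) gives $g_\theta(Y)/g_\theta(c)\ge(W/2)^{1+\xi}$.

Compare the criterion at $\hat\theta$ with its value at $\theta$, using (A.4) with $s=c$. For both pc and fc, either $\hat t\le S$ or
$$\kappa\hat t^{\,2}\le C\big(1+m/k+|\log\{W(1-W)\}|\big).$$
This proves the bound.

*Standard estimator.* Let $\xi_0<0$. Bounded values of $m$ are covered by compactness, so suppose that $\theta^+=(\mu+m^{-1/2},\sigma,\xi)\in U$. We compare the criterion with its value at $\theta^+$. Taylor's theorem in $\mu$ and (1.1) give
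$$\ell(\theta)-\ell(\theta^+)\le R_1:=|\Delta|+\frac Cm\sum_{i<n}\big\{(\eta-X_i)^{-2}+(1+\eta-X_i)^{\alpha-2}\big\}.$$
Here $E_nR_1^{p/2}\le C$, because $p<\min(4,\alpha_0)$. Next,
$$\log g_{\theta'}(Y)-\log g_{\theta^+}(Y)\le C(1+t')\qquad\text{for all }\theta'\in\Theta. \tag{C.4}$$
For $\theta'\in U$ with $\eta'>Y$, we have $\log g_{\theta'}(Y)=(\alpha'-1)\log(\eta'-Y)+O(1)$. Put $d=\eta-Y+m^{-1/2}$. Then $\eta'-Y\le d(1+Ct')$ and $|(\alpha'-\alpha)\log d|\le Ct'$, which give (C.4). For $\theta'\notin U$, use $t'\ge\sqrt m/C$, $g_{\theta'}\le C$ and $-\log g_{\theta^+}(Y)\le C(1+\log m)$.

Thus either $\hat t\le S$ or $\kappa\hat t^{\,2}\le R_1+C(1+\hat t)$, which proves the bound.

*Plug-in estimators.* The event $M<s_0$ has exponentially small probability in $n$, and $\hat t\le C\sqrt m$. We may therefore work on $\mathcal A_n\cap\{M\ge s_0\}$. Under $P_n$, the variable $\mathcal E=(n-1)\Lambda_\theta(M)$ is unit exponential. By (1.1), (C.2) and $\alpha>2$,
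$$\frac{Y-\tilde c}{\eta-M}\ge\omega\,\frac{Y-c}{\eta-c}\ge\omega(1-W^{1/\alpha}),\qquad\frac{m^{-1/2}}{\eta-M}\le C\mathcal E^{-1/\alpha}.$$
So $R_2=\log\{(\eta-M+m^{-1/2})/(Y-\tilde c)\}\ge0$ has bounded moments of every order on this event.

For $\theta'\in U$ with $\eta'>Y$,
$$\log\frac{\bar G_{\theta^+}(\tilde c)}{\bar G_{\theta'}(\tilde c)}\le C+\alpha\log(\eta-M+m^{-1/2})-\alpha'\log(Y-\tilde c)\le C(1+t'+R_2).$$
Together with (C.4), this gives $\psi_{\theta'}(\tilde c)-\psi_{\theta^+}(\tilde c)\le C(1+t'+R_2)$. The same bound holds for $\theta'\notin U$, by (C.3) and $-\psi_{\theta^+}(\tilde c)\le R_2+C(1+\log m)$.

Now use (A.4) with $s=\tilde c$, noting that $m\Lambda_\theta(\tilde c)\le C\mathcal E$. Either $\hat t\le S$ or $\kappa\hat t^{\,2}\le R_1+C(1+\hat t+R_2+\mathcal E)$. ∎

### C.2 Proof of Theorem 2

In both regimes $n=o(k)$. Hence $P_n(\mathcal A_n)\to1$, and we may work under $P_n$. By Lemma 4 the local parameters of the estimators are tight. All expansions below are uniform over bounded local parameters, and omit additive terms that do not involve $\theta'$.

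*Negligible terms.* By (A.2), $(n-1)\Lambda_{\theta'}(c)=O(m/k+m^{1-1/(2b)})=o(1)$. So $\ell_{fc}=\ell_{pc}+o(1)$. Lemma 1(b) also gives, for $s\ge\mu_0$ in the support,
$$\big|\{\Lambda_{\theta'}(s)/\Lambda_\theta(s)\}^b-1\big|\le Ct'm^{-1/2}\Lambda_\theta(s)^{-b}. \tag{C.5}$$
When $\xi_0<0$, we have $\omega^\alpha\mathcal E\le(n-1)\Lambda_\theta(\tilde c)\le\mathcal E$ on $\mathcal A_n$. At $s=\tilde c$ the right side of (C.5) is then $O_P(m^{b-1/2})$. Thus $\log\bar G_{\theta'}(\tilde c)$ and $(n-1)\Lambda_{\theta'}(\tilde c)$ vary by $o_P(1)$, and both plug-in criteria equal $\ell_{std}+o_P(1)$.

*The correction term.* Put $D=\phi(\theta)/(1+|Y|)\in(0,C]$ and $\hat D=\phi(\hat\theta_{ex})/(1+|Y|)$. We have $\nabla\phi=(-\xi,1,Y-\mu)$, and $I$ is continuous and nonsingular on $\Theta$. Therefore $\hat s\asymp1+|Y|$, and for a constant $C_0$,
$$|\hat D-D|\le C_0|\hat\theta_{ex}-\theta|,\qquad|\Gamma|\le C|\hat D|\,\mathbf 1\{\sqrt m\,\hat D\le C\lambda_m\}. \tag{C.6}$$

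*Part (a).* Choose $b<u/2$. At $s=c$ and $s=Y$, the right side of (C.5) is $O_P(k^{b-u/2})=o_P(1)$. Also $(\xi'-\xi)\log\Lambda_\theta(Y)=o_P(1)$. So $\log g_{\theta'}(Y)$ and $\log\bar G_{\theta'}(c)$ vary by $o_P(1)$, and every criterion equals $Q(h)+o_P(1)$. Its maximiser is $I(\theta_0)^{-1}\Delta+o_P(1)$, and the delta method gives the limit.

For ep, note that the derivatives of $\log\Lambda_\theta(Y)$ in $\mu$ and $\sigma$ are $1/\phi$ and $(Y-\mu)/(\sigma\phi)$. Lemma 1(a) therefore gives $D\ge\Lambda_\theta(Y)^b/C$, and so $\sqrt m\,D\ge m^{1/2-b/u}W^b/C$. By (C.6), $\Gamma=0$ with probability tending to one.

*Part (b).* Now $\sqrt m(\eta-c)\sim\tau\sqrt m\,k^\xi\to0$. Use the local parameter
$$h=\sqrt m\,(\eta'-Y,\ \tau'-\tau,\ \alpha'-\alpha).$$
Centring at $Y$ rather than $\eta$ shifts $h$ by $o(1)$. Hence Lemma 2 still gives $\ell=Q(h)+o_P(1)$, with $\Delta$ and $I=I(\theta_0)$ expressed in these coordinates.

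The maximiser $h^\circ=I^{-1}\Delta$ of $Q$ satisfies, jointly in law,
$$h_1^\circ/s_\eta\to Z,\qquad\nabla x_y^{\top}h^\circ/\sqrt V\to\rho Z+\sqrt{1-\rho^2}\,Z'.$$
For a given $h_1$, the maximum of $Q$ is $Q(h^\circ)-(h_1-h_1^\circ)^2/(2s_\eta^2)$. It is attained at a point where
$$\nabla x_y^{\top}h=\nabla x_y^{\top}h^\circ+\rho\sqrt V\,(h_1-h_1^\circ)/s_\eta. \tag{C.7}$$
For ex, $\hat h=h^\circ+o_P(1)$, and so $H=Z$.

For std and the plug-in estimators, (1.1) shows that the criterion is
$$Q(h)+(\alpha'-1)\log h_1+o_P(1),\qquad h_1>0.$$
Comparison with $h=(1,0,0)$ shows that $1/\hat h_1=O_P(1)$. On compact subsets of $\{h_1>0\}$ we may replace $\alpha'$ by $\alpha_0$, which leaves a strictly concave function. So $\hat h$ is within $o_P(1)$ of the maximiser of that function. By (C.7) the limit has the stated form, with $H$ maximising $-(H-Z)^2/2+(\alpha_0-1)\log H$. Solving the resulting quadratic gives the formula for $H$.

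For pc and fc, the criterion is $Q(h)+\psi_{\theta'}(c)+o_P(1)$ on $h_1>0$. Put $\zeta'=(\eta'-Y)/(\eta'-c)\in(0,1)$. Since $\Lambda_{\theta'}(c)\to0$, (1.1) gives
$$\psi_{\theta'}(c)=\log\alpha'+(\alpha'-1)\log\zeta'+\log(1-\zeta')+o(1). \tag{C.8}$$
Comparison with the true parameter, using (C.3), shows that $\psi_{\hat\theta}(c)\ge-O_P(1)$. The two terms of (C.8) involving $\zeta'$ are negative, so $\log\hat\zeta$ and $\log(1-\hat\zeta)$ are both $O_P(1)$. Consequently
$$0<\hat h_1\le\sqrt m\,(Y-c)/(1-\hat\zeta)=o_P(1).$$
With $h_1$ held at $\hat h_1$, (C.8) varies by $o_P(1)$ over bounded $(h_2,h_3)$. Thus $(\hat h_2,\hat h_3)$ maximises the strictly concave quadratic $Q(0,h_2,h_3)$ up to $o_P(1)$. By (C.7), $H=0$.

For ep, write $\phi(\theta')=-\xi'(\eta'-Y)$. At $\hat\theta_{ex}$ we have $\nabla\phi\to-\xi_0\nabla\eta$ in probability, and $\sqrt m\,\phi/\hat s=h_1^\circ/s_\eta+o_P(1)$. The indicator in (3.1) therefore equals one with probability tending to one, and $\sqrt m\,\Gamma=\rho\sqrt V\,h_1^\circ/s_\eta+o_P(1)$. Subtracting this from the error of ex gives $H=0$. ∎

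### C.3 Proof of Theorem 3

Consider first the estimators other than ep. By (C.1),
$$\mathcal R=\frac1{\log k}\sum_{n\ge1}\frac{r_n}{n_0+n-1},\qquad r_n=E_n\big[m\{\hat x_y-x_y(\theta)\}^2;\mathcal A_n\big]. \tag{C.9}$$
The function $x_y$ is Lipschitz on $\Theta$. Lemma 4 and Hölder's inequality therefore give
$$r_n\le C(1+m/k)(1-1/k)^{(n-1)(1-2/q)}.$$
So the terms with $n>k$ contribute $O(1/\log k)$ to $\mathcal R$, and $r_n\le C$ for $n\le k$.

Suppose that $\log n/\log k\to u\in(0,1)$ with $u\ne-2\xi_0$. Then one part of Theorem 2 applies, and Lemma 4 gives uniform integrability. Hence
$$r_n\to r(u)=\begin{cases}V,&u>-2\xi_0,\\ V(1-\rho^2+\rho^2EH^2),&u<-2\xi_0.\end{cases}$$
This holds along every such sequence, so the convergence is uniform for $\log n/\log k$ in compact subsets of $(0,1)\setminus\{-2\xi_0\}$. The weights in (C.9) make $\log n/\log k$ asymptotically uniform on $(0,1)$. It follows that $\mathcal R\to\int_0^1r(u)\,du$.

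For $\xi_0\ge0$ the integral is $V$. For $\xi_0<0$ it is $V\{1-2\xi_0\rho^2(EH^2-1)\}$. The three values of $EH^2$ are $0$, $1$ and
$$\tfrac14E\{2Z^2+4(\alpha_0-1)\}=\alpha_0-\tfrac12,$$
where the cross term vanishes because it is odd in $Z$. These give the stated constants.

It remains to treat ep. Let $F=\{D>2C_0|\hat\theta_{ex}-\theta|\}$, and write the error as
$$\{\hat x_y^{ex}-x_y(\theta)-\Gamma\mathbf 1_{F^c}\}-\Gamma\mathbf 1_F.$$
By (C.6), the term in braces is at most $C|\hat\theta_{ex}-\theta|$ in absolute value. On $F$ we have $D/2\le\hat D\le3D/2$, so
$$\Gamma^2\mathbf 1_F\le CD^2\,\mathbf 1\{mD^2\le C\lambda_m^2\}. \tag{C.10}$$
Under early stopping $\sqrt m\,D\to0$, and under late stopping $P_n(\Gamma\ne0)\to0$. In both regimes, therefore, $\sqrt m\,\Gamma\mathbf 1_F\to0$ in probability. The term in braces thus has the same limit laws as the error of ep, and the preceding argument shows that its normalised risk tends to $V^*$.

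The variable $D$ is a function of $Y$ alone. It is independent of $\mathcal A_n$, and its law does not depend on $n$. By (C.1) and (C.10),
$$k\,E_{\theta,c}[\Gamma^2\mathbf 1_F]\le C\,E\sum_{n\ge1}(1-1/k)^{n-1}D^2\,\mathbf 1\{mD^2\le C\lambda_m^2\}.$$
Among the terms with $m\le k^2$, at most $C\lambda_{\lfloor k^2\rfloor}^2/D^2$ are nonzero. They therefore sum to at most $C\lambda_{\lfloor k^2\rfloor}^2=o(\log k)$. The remaining terms sum to $O(ke^{-k})$, since $D\le C$. So $\Gamma\mathbf 1_F$ has vanishing normalised risk, and Minkowski's inequality completes the proof. ∎
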